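# Entropy and Dimension Bounds from Lexicographic Sensitivities of Nonsmooth Ordinary Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract** The variational equation of a smooth ordinary differential equation (ODE) bounds the entropy and dimension of its compact invariant sets. This article examines whether the lexicographic sensitivity equation of Khan and Barton does the same for nonsmooth autonomous ODEs, although it is nonlinear, discontinuous, and dependent on a choice of directions. For any lexicographically smooth right-hand side, Ruelle's entropy inequality and the Kaplan–Yorke upper bound on information dimension are shown to hold for every ergodic measure on a compact invariant set and every basis of directions. The measure may be carried by points of non-differentiability. If the right-hand side is composed of convex and piecewise differentiable functions, then the Lyapunov dimension bound on the box dimension of the invariant set holds as well, and may be verified using one plenary Jacobian element at each point. Examples show that the entropy bound given by almost-everywhere Jacobians fails for Lipschitz continuous right-hand sides, and that the box dimension bound fails for lexicographically smooth, semismooth ones.

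**Keywords** Generalized Jacobians · Nonsmooth analysis · Lyapunov exponents · Entropy · Lyapunov dimension

**Mathematics Subject Classification** 49J52 · 34D08 · 37A35 · 37C45

## 1 Introduction

The variational equation of a smooth ODE serves two purposes. On a finite horizon, it provides parametric sensitivities. On an infinite horizon, the singular values of its solutions limit the complexity of the dynamics. They bound the entropy of any invariant measure [1], the dimension of any ergodic measure [2], and the Hausdorff and box dimensions of any compact invariant set [3–5].

For right-hand sides that are lexicographically smooth in the sense of Nesterov [6], Khan and Barton [7] construct a sensitivity equation that serves the first purpose. Its unique solution yields an element of the plenary hull of Clarke's generalized Jacobian [8] of the flow. This article asks whether the same equation serves the second purpose. The classical proofs do not apply: the equation is neither linear nor continuous, and its solution follows only the branch of the right-hand side selected by an initial direction matrix. Moreover, Example 3.1 below shows that the flow may be non-differentiable at every point of an invariant set, with growth rates that depend on this matrix.

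Existing nonsmooth results restrict the way in which the dynamics meet the singularities. Katok and Strelcyn [9] prove Ruelle's inequality for maps with singularities when the measure of an $\varepsilon$-neighborhood of the singular set is $O(\varepsilon^a)$ for some $a>0$. Brué, Colombo, and Johansson [10] prove it for a class that includes Lipschitz maps and incompressible Sobolev flows, when the measure is absolutely continuous. Reitmann and Schnabel [11] bound Hausdorff dimension for a class of piecewise smooth maps, under additional conditions involving the set on which smoothness fails. The results below impose no condition on the position of the measure or the invariant set relative to the singularities.

Two positive results are presented. Firstly, every locally Lipschitz continuous, directionally differentiable map has an invariant family of subspaces on which its directional derivatives are linear. The Lyapunov exponents on these subspaces bound the entropy and information dimension of any compactly supported invariant measure (Theorem 3.1). Every lexicographic derivative has the same restriction to these subspaces, so the growth rates of any basis of lexicographic sensitivities may be used instead (Theorem 3.2).

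Secondly, consider right-hand sides composed of convex functions and piecewise differentiable functions. For these, the box dimension of a compact invariant set obeys the classical Lyapunov dimension bound, with the Jacobian of the flow replaced at each point by *any one* plenary Jacobian element (Theorem 4.2). Elements of the linear Newton approximation of Pang and Stewart [12] may also be used, even though these need not be generalized Jacobian elements [7, Example 4.2].

The regularity assumptions cannot simply be dropped. In Example A.1, a Lipschitz continuous ODE in $\mathbb{R}^n$ has entropy of order $n$, while its almost-everywhere Jacobians would predict a bound of order $\sqrt n$. In Example A.2, a differentiable, semismooth planar ODE has a compact invariant set of dimension close to $2$, while its sensitivities would predict a bound close to $1$.

Several ideas are drawn from earlier work. The entropy count in Section 3 is Ruelle's [1], and the ellipsoid coverings in Section 4 follow [3,4]. Lemma 3.2 is in the spirit of Nekvinda and Zajíček [13], who cover the non-differentiability set of a directionally differentiable Lipschitz function by Lipschitz surfaces. It is also related to the measure-dependent differentiability bundle of Alberti and Marchese [14]. Counting exceptional scales is the basic device of quantitative differentiation [15]. Example A.1 uses a rank-one map of the type introduced by Kaufman [16].

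Section 2 collects notation and known results. Section 3 treats entropy and invariant measures, and Section 4 treats the dimension of invariant sets. The counterexamples are presented in the appendix.

## 2 Background

Euclidean norms and their induced matrix norms are used unless noted otherwise. The closed ball of radius $r$ about the origin is denoted $\mathbb{B}(r)$, and $a^+:=\max(a,0)$.

### 2.1 Generalized Derivatives

Let $G$ be locally Lipschitz continuous on an open subset of $\mathbb{R}^n$. Its derivative, directional derivative, and Clarke generalized Jacobian are denoted $JG(c)$, $G'(c;v)$, and $\partial G(c)$. If $G$ is directionally differentiable, then $G'(c;\cdot)$ is positively homogeneous and Lipschitz continuous, the difference quotients converge to it uniformly on bounded sets, and the chain rule holds [17, Ch. 3]. The *plenary Jacobian* $\partial_{\rm P}G(c)$ comprises the matrices $H$ for which $Hv\in\partial G(c)v$ for every $v$.

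The function $G$ is *lexicographically smooth* [6] iff, for each $c$ and each matrix $M=[m_1\ \cdots\ m_p]$, the following functions are well-defined:
$$G^{(0)}_{c,M}:=G'(c;\cdot),\qquad G^{(j)}_{c,M}:=[G^{(j-1)}_{c,M}]'(m_j;\cdot),\quad j=1,\dots,p.$$
The last of these is linear on the column space of $M$, and $\tilde J_{\rm L}G(c;M)$ denotes any matrix representing it there. For nonsingular $M$, this matrix is the *lexicographic derivative* $J_{\rm L}G(c;M)$, which belongs to $\partial_{\rm P}G(c)$ [7, Corollary 3.2]. Convex functions, piecewise differentiable functions in the sense of [17], and their compositions are lexicographically smooth [7, Section 2.3].

### 2.2 Sensitivities of ODE Solutions

Throughout, $X\subset\mathbb{R}^n$ is open, $f:X\to\mathbb{R}^n$ is locally Lipschitz continuous, and $x_t\equiv x(t,\cdot)$ is the flow of
$$\frac{dx}{dt}(t,c)=f(x(t,c)),\qquad x(0,c)=c. \tag{1}$$
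In statements about (1), $K\subset X$ is a nonempty compact set with $x_t(K)=K$ for each $t\in\mathbb{R}$.

By [7, Theorems 4.1 and 4.2], if $f$ is directionally differentiable or lexicographically smooth, then so is $x_t$ near $K$ for each $t>0$. In the latter case, for nonsingular $M$, the matrix $A(t;c,M):=J_{\rm L}x_t(c;M)M$ is the unique solution of
$$\frac{dA}{dt}(t)=\tilde J_{\rm L}f(x(t,c);A(t))\,A(t),\qquad A(0)=M. \tag{2}$$

Let $\mathcal R_t(c,v)$ be the set of values at time $t$ of the absolutely continuous solutions of
$$\frac{dz}{dt}(t)\in\partial f(x(t,c))\,z(t),\qquad z(0)=v, \tag{3}$$
and define
$$\Pi x_t(c):=\{H\in\mathbb{R}^{n\times n}: Hv\in\operatorname{conv}\mathcal R_t(c,v),\ \forall v\in\mathbb{R}^n\}.$$
This set contains the values of the matrix solutions of (3) started at the identity, from which the linear Newton approximation of [12] is formed. It contains $\partial x_t(c)$ by [8, Theorem 7.4.1]. It therefore contains $\partial_{\rm P}x_t(c)$ and any lexicographic derivative of $x_t$ at $c$.

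### 2.3 Singular Values, Entropy, and Dimension

Let $\sigma_1(H)\ge\dots\ge\sigma_n(H)$ be the singular values of $H\in\mathbb{R}^{n\times n}$. For $d=k+s$, with $k\in\{0,\dots,n-1\}$ and $0<s\le1$, define
$$\omega_d(H):=\sigma_1\cdots\sigma_k\,\sigma_{k+1}^{s},\qquad \Omega(H):=\prod_{i=1}^n\max(1,\sigma_i)=\max_{0\le l\le n}\|\wedge^lH\|.$$
Both functions are submultiplicative. Let $\alpha_1(H)\ge\dots\ge\alpha_n(H)$ be the eigenvalues of $\frac12(H+H^{\rm T})$, and let $\alpha^+(H):=\sum_i\alpha_i(H)^+$. If $\dot A=H(t)A$ and $A(0)=I$, with $H$ bounded and measurable, then the following standard estimate holds [18]:
$$\omega_l(A(T))\le\exp\int_0^T\sum_{i=1}^l\alpha_i(H(t))\,dt,\qquad l=1,\dots,n. \tag{4}$$

Let $\mathcal D_j$ be the partition of $\mathbb{R}^n$ into half-open dyadic cubes of side $2^{-j}$; these cubes have *level* $j$. With $\operatorname{Ent}_\mu$ denoting the entropy of a partition, the upper information dimension of a measure and the upper box dimension of a set are
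$$\overline{\dim}_{\rm I}\,\mu:=\limsup_{j\to\infty}\frac{\operatorname{Ent}_\mu(\mathcal D_j)}{j\log2},\qquad \overline{\dim}_{\rm B}K:=\limsup_{j\to\infty}\frac{\log\#\{Q\in\mathcal D_j:Q\cap K\ne\emptyset\}}{j\log 2}.$$
The latter bounds the Hausdorff dimension of $K$ from above. Standard properties of the metric entropy $h_\mu$ and the topological entropy $h_{\rm top}$ are used as in [19].

For $\ell_1\ge\dots\ge\ell_n$, the *Kaplan–Yorke dimension* is
$$d_{\rm KY}(\ell):=\inf_{s>0}\ \frac1s\sum_{i=1}^n(\ell_i+s)^+.$$
If $k$ is the greatest index for which $\ell_1+\dots+\ell_k\ge0$, then this equals $k+(\ell_1+\dots+\ell_k)/|\ell_{k+1}|$ when $k<n$, and equals $n$ otherwise.

**Lemma 2.1** *Let $\kappa_n:=(6\sqrt n)^n$. For any $H\in\mathbb{R}^{n\times n}$ and integers $j,m\ge0$, any translate of $H\,\mathbb{B}(\sqrt n\,2^{-j})+\mathbb{B}(\sqrt n\,2^{-j-m})$ meets at most $\kappa_n\Omega(2^mH)$ cubes of $\mathcal D_{j+m}$.*

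*Proof* After dilation by $2^{j+m}$, these cubes have unit volume and lie in a rectangular box with half-widths $\sqrt n(\sigma_i(2^mH)+2)$. This box has volume at most $\kappa_n\Omega(2^mH)$. □

## 3 Entropy and Invariant Measures

This section isolates a linear part of the directional derivatives of a map, and shows that invariant measures are controlled by this part alone. The result is then applied to (2).

### 3.1 Intrinsic Lyapunov Exponents

In this subsection, $K\subset\mathbb{R}^n$ is compact, and $G$ is locally Lipschitz continuous and directionally differentiable on a neighborhood of $K$, with $G(K)\subset K$. For $c\in K$, define
$$W(c):=\{v: G'(c;w+sv)=G'(c;w)+sG'(c;v),\ \forall w\in\mathbb{R}^n,\ \forall s\in\mathbb{R}\},$$
$$V(c):=\{v:(G^k)'(c;v)\in W(G^k(c)),\ \forall k\ge0\}.$$

**Lemma 3.1** *Each $V(c)$ is a linear subspace. With $P(c)$ denoting the orthogonal projection onto $V(c)$, the following properties hold for each $N\in\mathbb{N}$:*

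1. *the mapping $B_N(c):=(G^N)'(c;P(c)\,\cdot)$ is linear, and $B_{N+1}(c)=B_N(G(c))B_1(c)$,*
2. *$B_N$ is a bounded Borel function on $K$,*
3. *if $G$ is lexicographically smooth, then $J_{\rm L}G^N(c;M)P(c)=B_N(c)$ for every nonsingular $M$.*

*Proof* By its definition, $W(c)$ is a subspace. Define $V_N(c)$ in the same way as $V(c)$, using only the indices $k<N$. It will be shown by induction that $V_N(c)$ is a subspace, and that
$$(G^N)'(c;w+sv)=(G^N)'(c;w)+s(G^N)'(c;v),\qquad\forall v\in V_N(c),\ \forall w,\ \forall s. \tag{5}$$
The case $N=0$ is trivial. Given (5), the set $V_{N+1}(c)$ is the preimage of $W(G^N(c))$ under the linear restriction of $(G^N)'(c;\cdot)$ to $V_N(c)$, and is thus a subspace. The chain rule then gives (5) for $N+1$. Hence $V(c)$ is a subspace and $B_N(c)$ is linear. The chain rule also shows that $G'(c;V(c))\subset V(G(c))$, which completes Property 1.

The function $(c,v)\mapsto G'(c;v)$ is Borel, and it suffices to test rational $w$ and $s$ in the definition of $W(c)$. Thus the graph of $V$ is Borel. For fixed $v$ and $a$, the set $\{c:\operatorname{dist}(v,V(c))\le a\}$ is the projection of a Borel set with compact sections, and is therefore Borel [20, Theorem 18.18]. Since $\langle P(c)v,v\rangle=\|v\|^2-\operatorname{dist}(v,V(c))^2$, the function $P$ is Borel. Property 2 follows, with boundedness implied by Lipschitz continuity.

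Lastly, if a directionally differentiable function $g$ satisfies $g(w+sv)=g(w)+sb$ for all $w$ and $s$, then so does $g'(m;\cdot)$ for each $m$. Applying this observation $n$ times to (5) shows that $J_{\rm L}G^N(c;M)v=(G^N)'(c;v)$ for each $v\in V(c)$. □

Let $\mu$ be a $G$-invariant Borel probability measure on $K$. By the multiplicative ergodic theorem [21, Theorem 1.6], the *intrinsic exponents*
$$\lambda_i(c):=\lim_{N\to\infty}\frac1N\log\sigma_i(B_N(c))\in\mathbb{R}\cup\{-\infty\}$$
exist $\mu$-almost everywhere, and are almost everywhere constant if $\mu$ is ergodic. When $G$ is differentiable, they are the classical Lyapunov exponents. In general, $V(c)$ may be a proper subspace. The following lemma shows that it nevertheless contains every direction in which $\mu$ is spread.

**Lemma 3.2** *For each $\eta>0$, there exists a compact set $C\subset K$ with $\mu(C)\ge1-\eta$ such that, for each $c\in C$ and $N\in\mathbb{N}$,*
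$$G^N(y)-G^N(c)-B_N(c)(y-c)=o(\|y-c\|)\qquad\text{as } y\to c \text{ in } C.$$

*Proof* By Egorov's theorem and inner regularity, for each $k\ge0$ there is a compact set $C_k\subset K$, with $\mu(K\setminus C_k)\le2^{-k-1}\eta$, such that $(G(z+rw)-G(z))/r\to G'(z;w)$ uniformly in $(z,w)\in C_k\times\mathbb{B}(1)$ as $r\downarrow0$. Consequently, $G'$ is continuous on $C_k\times\mathbb{R}^n$. Moreover, whenever $z_i\to z$ in $C_k$, $w_i\to w$, and $0<r_i\to0$,
$$\frac{G(z_i+r_iw_i)-G(z_i)}{r_i}\to G'(z;w). \tag{6}$$

Suppose that $z\in C_k$, that $z+r_iu_i\in C_k$, and that $u_i\to u$. It will be shown that $u\in W(z)$. For any $w$, write
$$G(z+r_i(u_i+w))-G(z)=[G(z+r_iu_i+r_iw)-G(z+r_iu_i)]+[G(z+r_iu_i)-G(z)].$$
Dividing by $r_i$ and applying (6) to each difference yields $G'(z;w+u)=G'(z;w)+G'(z;u)$. Replacing $w$ with $w-u$ gives $G'(z;w-u)=G'(z;w)-G'(z;u)$. Positive homogeneity now implies that $u\in W(z)$.

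Define $C:=\{c\in K:G^k(c)\in C_k,\ \forall k\ge0\}$. This set is compact, and the invariance of $\mu$ implies that $\mu(C)\ge1-\eta$. Consider any sequence $y_i\to c$ in $C$ with $r_i:=\|y_i-c\|>0$, and pass to a subsequence along which $(y_i-c)/r_i\to v$. For each $k$,
$$\frac{G^k(y_i)-G^k(c)}{r_i}\to(G^k)'(c;v).$$
Since $G^k(y_i)$ and $G^k(c)$ lie in $C_k$, the previous paragraph shows that this limit belongs to $W(G^k(c))$. Hence $v\in V(c)$, and the limit for $k=N$ equals $B_N(c)v$. Every sequence has such a subsequence, and so the lemma follows. □

**Theorem 3.1** *Suppose that $G$ is locally Lipschitz continuous and directionally differentiable near a compact set $K$, with $G(K)\subset K$. For every $G$-invariant Borel probability measure $\mu$ on $K$,*
$$h_\mu(G)\le\int\sum_{i=1}^n\lambda_i^+\,d\mu,\qquad \overline{\dim}_{\rm I}\,\mu\le\inf_{s>0}\ \frac1s\int\sum_{i=1}^n(\lambda_i+s)^+\,d\mu .$$

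*Proof* Fix $N\ge1$ and $m\ge0$. As an intermediate result, it will be shown that
$$\limsup_{j\to\infty}\operatorname{Ent}_\mu(G^{-N}\mathcal D_{j+m}\mid\mathcal D_j)\le\log(2\kappa_n)+\int\log\Omega(2^mB_N)\,d\mu. \tag{7}$$
Choose $\eta>0$, and let $C$ be as in Lemma 3.2. Let $E_j$ comprise those $c\in C$ for which
$$\|G^N(y)-G^N(c)-B_N(c)(y-c)\|\le2^{-m}\|y-c\|$$
whenever $y\in C$ and $\|y-c\|<\sqrt n\,2^{-j}$. These sets are Borel, since $y$ may be restricted to a countable dense subset of $C$. By Lemma 3.2, they increase to $C$.

For any $Q\in\mathcal D_j$ and any $c\in Q\cap E_j$, Lemma 2.1 shows that $G^N(Q\cap E_j)$ meets at most $\kappa_n\Omega(2^mB_N(c))$ cubes of $\mathcal D_{j+m}$. By Lipschitz continuity, $G^N(Q\cap K)$ meets at most $R$ such cubes, with $R$ independent of $Q$, $j$, and $\eta$. Conditioning additionally on the partition $\{E_j,K\setminus E_j\}$, whose entropy is at most $\log2$, yields
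$$\operatorname{Ent}_\mu(G^{-N}\mathcal D_{j+m}\mid\mathcal D_j)\le\log2+\int\log\big(\kappa_n\Omega(2^mB_N)\big)\,d\mu+\mu(K\setminus E_j)\log R.$$
Taking $j\to\infty$ and then $\eta\downarrow0$ establishes (7).

The partitions $\mathcal D_j$ increase and generate the Borel sets, and $h_\mu(G^N,\mathcal D_j)\le\operatorname{Ent}_\mu(G^{-N}\mathcal D_j\mid\mathcal D_j)$. Thus, $Nh_\mu(G)$ is bounded by the right-hand side of (7) with $m=0$. Dividing by $N$ and applying the dominated convergence theorem gives the first inequality.

By invariance,
$$\operatorname{Ent}_\mu(\mathcal D_{j+m})=\operatorname{Ent}_\mu(G^{-N}\mathcal D_{j+m})\le\operatorname{Ent}_\mu(\mathcal D_j)+\operatorname{Ent}_\mu(G^{-N}\mathcal D_{j+m}\mid\mathcal D_j).$$
For $m\ge1$, summing over arithmetic progressions of levels shows that $(m\log2)\,\overline{\dim}_{\rm I}\,\mu$ is bounded by the right-hand side of (7). Given $s>0$, set $m:=\lceil sN/\log2\rceil$, divide by $N$, and take $N\to\infty$ to obtain the second inequality. □

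### 3.2 Bounds from the Sensitivity Equation

The following theorem shows that the subspaces $V(c)$ need not be computed, and that the direction matrix in (2) may be chosen freely.

**Theorem 3.2** *Suppose that $f$ is lexicographically smooth, that $T>0$, and that $\mu$ is an ergodic $x_T$-invariant Borel probability measure on $K$. Define*
$$\ell_i(c,M):=\liminf_{t\to\infty}\frac1t\log\sigma_i(A(t;c,M)).$$
*Then, for $\mu$-almost every $c$, the following inequalities hold for all nonsingular $M$ simultaneously:*
$$h_\mu(x_T)\le T\sum_{i=1}^n\ell_i(c,M)^+,\qquad\overline{\dim}_{\rm I}\,\mu\le d_{\rm KY}(\ell(c,M)).$$

*Proof* Apply Section 3.1 with $G:=x_T$. Property 3 of Lemma 3.1 gives $B_N(c)=A(NT;c,M)M^{-1}P(c)$, and so
$$\sigma_i(B_N(c))\le\|M^{-1}\|\,\sigma_i(A(NT;c,M)).$$
Let $L$ be a Lipschitz constant for $f$ near $K$. Iterated directional derivatives inherit this constant, so (2) implies that $\|\dot A(t)v\|\le L\|A(t)v\|$ for every $v$. By Gronwall's inequality, each singular value of $A$ changes by a factor of at most $e^{LT}$ on any interval of length $T$. Hence $\lambda_i(c)\le T\ell_i(c,M)$ for every $M$, wherever $\lambda_i(c)$ exists. Since the intrinsic exponents are almost everywhere constant, Theorem 3.1 yields both inequalities. □

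*Example 3.1* Append the equation $\dot z=a(q)|z|$ to a smooth ODE $\dot q=f_0(q)$ with flow $\varphi_t$ and compact invariant set $K_0$. Suppose that $a$ is smooth and positive, and let $K:=K_0\times\{0\}$. For $t>0$, the flow is not differentiable at any point of $K$, and
$$J_{\rm L}x_t((q,0);M)=\operatorname{diag}\Big(J\varphi_t(q),\ \exp\Big(\pm\int_0^ta(\varphi_s(q))\,ds\Big)\Big).$$
The sign is that of the first nonzero entry in the last row of $M$. Thus, the growth rates in (2) depend on $M$. The finite intrinsic exponents are precisely those of the $q$-system.

For a function $\phi$ defined almost everywhere near $K$, let $\operatorname{ess\,sup}_{\sim K}\phi$ be the infimum of $\operatorname{ess\,sup}_U\phi$ over all neighborhoods $U$ of $K$. The last two bounds below involve only classical derivatives.

**Corollary 3.1** *If $f$ is lexicographically smooth, then for each $T>0$,*
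$$h_{\rm top}(x_1|_K)\le\frac1T\sup_{c\in K}\ \inf_{\det M\ne0}\log\Omega(J_{\rm L}x_T(c;M))\le\frac1T\operatorname{ess\,sup}_{\sim K}\log\Omega(Jx_T)\le\operatorname{ess\,sup}_{\sim K}\alpha^+(Jf).$$

*Proof* Let $G:=x_T$. Submultiplicativity gives $\sum_i\lambda_i^+\le\sup_K\log\Omega(B_1)$, and Lemma 3.1 gives $\Omega(B_1(c))\le\Omega(J_{\rm L}G(c;M))$ for every $M$. The first inequality follows from Theorem 3.1, the variational principle, and the identity $h_{\rm top}(x_T|_K)=Th_{\rm top}(x_1|_K)$.

Next, fix $c\in K$ and let $g:=G'(c;\cdot)$. The functions $w\mapsto(G(c+rw)-G(c))/r$ are uniformly Lipschitz continuous and converge uniformly to $g$ on $\mathbb{B}(1)$. The minors of their Jacobians therefore converge weakly-$*$ to the minors of $Jg$ [22, Theorem 8.20]. Since $\Omega$ is a convex function of the minors, $\Omega(Jg(w))\le\operatorname{ess\,sup}_{\sim K}\Omega(JG)$ for almost every $w\in\mathbb{B}(1)$. Choose such a point $w\ne0$, and a nonsingular $M$ whose first column is $w$. Then $J_{\rm L}G(c;M)=Jg(w)$, and the second inequality follows.

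Lastly, the flow is locally bi-Lipschitz. By Fubini's theorem, almost every trajectory near $K$ avoids any given null set at almost every $t\in[0,T]$. Along almost every such trajectory, $Jx_t$ thus solves the classical variational equation, and (4) yields the third inequality. This last step requires only local Lipschitz continuity of $f$. □

## 4 Dimension of Invariant Sets

Example A.2 shows that lexicographic smoothness does not suffice to bound the dimension of $K$ itself. This section introduces a quantitative form of semismoothness that does suffice, and shows that it holds for the usual classes of lexicographically smooth functions.

### 4.1 Scale-Uniform Approximations

Consider a Lipschitz continuous function $G$ on a compact set $C$, and a bounded set-valued mapping $\mathcal H$ on $C$ whose values are nonempty sets of matrices. Define
$$\beta(c,r):=\sup\Big\{\frac{\|G(y)-G(c)-H(y-c)\|}{r}:\ y\in C,\ \|y-c\|\le r,\ H\in\mathcal H(y)\Big\}.$$

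**Definition 4.1** The mapping $\mathcal H$ is a *scale-uniform approximation* of $G$ on $C$ iff, for each $\varepsilon>0$,
$$\sup_{c\in C}\ \#\{j\ge0:\beta(c,2^{-j})>\varepsilon\}<\infty.$$
A locally Lipschitz continuous function $G$ is *scale-uniform* iff $\partial G$ is a scale-uniform approximation of $G$ on each compact subset of its domain.

For a semismooth function, each of these sets of exceptional scales is finite. Definition 4.1 bounds their cardinalities, while allowing their locations to vary with $c$. Note that $\beta$ is unchanged if $\mathcal H(y)$ is enlarged to include every $H$ for which $Hv\in\operatorname{conv}(\mathcal H(y)v)$ for all $v$. In particular, it does not distinguish $\partial G$ from $\partial_{\rm P}G$.

**Lemma 4.1** *Suppose that $\mathcal H_1$ and $\mathcal H_2$ are scale-uniform approximations of $G_1$ on $C_1$ and of $G_2$ on $C_2\supset G_1(C_1)$. Then $y\mapsto\mathcal H_2(G_1(y))\mathcal H_1(y)$ is a scale-uniform approximation of $G_2\circ G_1$ on $C_1$.*

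*Proof* Let $L=2^p$, with $p\in\mathbb{N}$, bound both $\mathcal H_2$ and the Lipschitz constant of $G_1$. Adding and subtracting $H_2(G_1(y)-G_1(c))$ gives, in the obvious notation,
$$\beta(c,r)\le L\beta_2(G_1(c),Lr)+L\beta_1(c,r).$$
If $j\ge p$ and $\beta(c,2^{-j})>\varepsilon$, then either $\beta_2(G_1(c),2^{p-j})$ or $\beta_1(c,2^{-j})$ exceeds $\varepsilon/(2L)$. The number of such $j$ is bounded independently of $c$. □

**Proposition 4.1** *Convex functions and piecewise differentiable functions on open sets are scale-uniform. The class of scale-uniform functions is closed under composition and under concatenation of components.*

*Proof* Closure under composition follows from Lemma 4.1 and the inclusion $\partial(G_2\circ G_1)(y)v\subset\operatorname{conv}(\partial G_2(G_1(y))\,\partial G_1(y)v)$ [8, Section 2.6]. Closure under concatenation holds because each block of a generalized Jacobian element is a generalized Jacobian element of the corresponding component. Now fix a compact set $C$ and $\varepsilon>0$. It suffices to count the exceptional dyadic radii below some $r_0>0$ that is independent of $c\in C$.

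Suppose that $g$ is convex, and choose $r_0$ so that $g$ has a Lipschitz constant $L>0$ on $C+\mathbb{B}(2r_0)$. For $\|v\|\le1$ and $0<r\le2r_0$, the quotient $q(r,v):=(g(c+rv)-g(c))/r$ is nondecreasing in $r$, bounded in magnitude by $L$, and $L$-Lipschitz in $v$. If $r\le r_0$, $y=c+rv$, and $\xi\in\partial g(y)$, then convexity gives
$$0\le\xi(y-c)-g(y)+g(c)\le g(c+2rv)-2g(y)+g(c)=2r\,(q(2r,v)-q(r,v)).$$
With $S$ denoting a finite $\varepsilon/(8L)$-net of $\mathbb{B}(1)$, it follows that
$$\beta(c,r)\le\frac\varepsilon2+2\sum_{v\in S}(q(2r,v)-q(r,v)).$$
Summed over dyadic $r\le r_0$, the last term telescopes to at most $4L\,\#S$. Thus, at most $8L\,\#S/\varepsilon$ such radii are exceptional.

Suppose next that $G$ is piecewise differentiable. By compactness, there are constants $r_0,L,\nu$ with the following property. On each ball $c+\mathbb{B}(r_0)$ with $c\in C$, $G$ is a continuous selection of at most $\nu$ continuously differentiable functions $G_i$, each $JG_i$ has oscillation at most $\varepsilon/2$, and $G$ and each $G_i$ are $L$-Lipschitz. For each $i$, at most $1+(\log_2(4L/\varepsilon))^+$ dyadic radii satisfy
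$$\tfrac12\varepsilon r<\|G_i(c)-G(c)\|\le2Lr.$$
Consider any dyadic $r<r_0$ that satisfies this for no $i$. If $\|y-c\|\le r$ and $G_i(y)=G(y)$, then $\|G_i(c)-G(c)\|$ is at most $2Lr$, and is therefore at most $\varepsilon r/2$. Hence $\|G(y)-G(c)-JG_i(y)(y-c)\|\le\varepsilon r$. Since $\partial G(y)$ lies in the convex hull of these active Jacobians [17, Proposition 4.3.1], $\beta(c,r)\le\varepsilon$. □

The flow of a piecewise differentiable ODE need not be piecewise differentiable. Scale-uniformity, however, passes to the flow.

**Proposition 4.2** *If $f$ is scale-uniform, then for each $T>0$, $\Pi x_T$ is a scale-uniform approximation of $x_T$ on $K$.*

*Proof* Let $L>0$ bound both $\partial f$ and the Lipschitz constant of $f$ on $K$, and choose $\Lambda=2^p\ge e^{LT}$ with $p\in\mathbb{N}$. Then $\Pi x_T$ is bounded by $\Lambda$. Let $\beta_f$ and $\beta_T$ correspond to $(f,\partial f)$ and $(x_T,\Pi x_T)$ on $K$. The function $\beta_f(\cdot,r)$ is upper-semicontinuous and bounded by $2L$.

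Choose $c,y\in K$ with $\|y-c\|\le r$. Let $z$ solve (3) along $x(\cdot,y)$ with $z(0)=y-c$, and set $e(t):=x(t,y)-x(t,c)-z(t)$. For almost every $t$, there exists $H\in\partial f(x(t,y))$ for which
$$\dot e=\big[f(x(t,y))-f(x(t,c))-H(x(t,y)-x(t,c))\big]+He.$$
Since $\|x(t,y)-x(t,c)\|\le\Lambda r$, the bracketed term has norm at most $\Lambda r\,\beta_f(x(t,c),\Lambda r)$. Noting that $e(0)=0$, Gronwall's inequality and the convexity of the norm yield
$$\beta_T(c,r)\le\Lambda^2\int_0^T\beta_f(x(t,c),\Lambda r)\,dt.$$

Given $\varepsilon>0$, set $\varepsilon':=\varepsilon/(2\Lambda^2T)$, and let $b$ bound the number of $\varepsilon'$-exceptional scales of $f$ at each point of $K$. If $j\ge p$ and $\beta_T(c,2^{-j})>\varepsilon$, then the set
$$\{t\in[0,T]:\beta_f(x(t,c),2^{p-j})>\varepsilon'\}$$
has measure at least $\varepsilon/(4L\Lambda^2)$. The measures of these sets sum over $j\ge p$ to at most $bT$. Thus, at most $p+4L\Lambda^2bT/\varepsilon$ scales are exceptional. □

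### 4.2 The Lyapunov Dimension Bound

Covering arguments for smooth maps linearize at every step of an orbit. Here, linearization may fail at the current scale at every step. The following proof avoids this by shifting all scales along the orbit together: for some bounded shift, few steps are exceptional.

**Theorem 4.1** *Suppose that $K\subset\mathbb{R}^n$ is compact, that $G:K\to K$ is Lipschitz continuous and surjective, and that $\mathcal H$ is a scale-uniform approximation of $G$ on $K$. If $0<d\le n$ and*
$$\sup_{c\in K}\ \inf_{H\in\mathcal H(c)}\omega_d(H)<1,$$
*then $\overline{\dim}_{\rm B}K\le d$.*

*Proof* Choose $q\in{]0,1[}$, $L\ge1$, and matrices $H(c)\in\mathcal H(c)$ such that $\omega_d(H(c))\le q$ and $\|H(c)\|\le L$. No measurability is required. Define
$$H_N(c):=H(G^{N-1}(c))\cdots H(c),$$
so that $\omega_d(H_N(c))\le q^N$. By Lemma 4.1, $c\mapsto\{H_N(c)\}$ is a scale-uniform approximation of $G^N$.

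*Step 1: Choosing a contraction ratio at each point.* Write $d=k+s$ as in Section 2.3, and set
$$\rho_0:=(qL^{-k})^{N/s},\qquad\rho(c):=\max\{\rho_0,\sigma_{k+1}(H_N(c))\}.$$
Suppressing the argument $c$,
$$\rho^d\,\Omega(H_N/\rho)=\rho^s\prod_{i=1}^k\max(\rho,\sigma_i)\le q^N.$$
Indeed, the middle expression equals $\omega_d(H_N)$ if $\rho=\sigma_{k+1}$, and is at most $\rho_0^sL^{Nk}$ if $\rho=\rho_0$. In particular, $\rho<1$. The integers $m(c):=\lceil\log_2(1/\rho(c))\rceil$ thus satisfy
$$1\le m(c)\le m_*:=\lceil\log_2(1/\rho_0)\rceil,\qquad2^{-m(c)d}\,\Omega(2^{m(c)}H_N(c))\le2^nq^N. \tag{8}$$
Since $m_*=O(N)$, $N$ may be fixed so that $2^n\kappa_nm_*q^N\le\frac14$. Let $F:=G^N$.

*Step 2: Counting paths of cubes.* Call a level $j\ge0$ *good* for $c\in K$ iff
$$\|F(y)-F(c)-H_N(y)(y-c)\|\le\sqrt n\,2^{-j-m_*}$$
for every $y\in K$ in the same level-$j$ cube as $c$. By scale-uniformity, there is a constant $b$ such that each $c\in K$ has at most $b$ levels that are not good.

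Construct a directed graph whose vertices are the dyadic cubes of nonnegative level that meet $K$. For $1\le m\le m_*$, include an arc of *weight* $2^{-md}$ from $Q\in\mathcal D_j$ to $Q'\in\mathcal D_{j+m}$ whenever $Q'$ meets $F(K\cap Q)$. Since $F$ is Lipschitz continuous, the arcs leaving any vertex have total weight at most some constant $R\ge1$. Call the arc *regular* iff there exists $c\in K\cap Q$ such that $j$ is good for $c$, $m(c)=m$, and $F(c)\in Q'$.

Fix $Q$ and $m$, and choose $y\in K\cap Q$ with $m(y)=m$, if such a point exists. For every $c$ as in the definition of regularity,
$$F(c)\in F(y)+H_N(y)\,\mathbb{B}(\sqrt n\,2^{-j})+\mathbb{B}(\sqrt n\,2^{-j-m}).$$
By Lemma 2.1 and (8), the corresponding regular arcs have total weight at most $2^n\kappa_nq^N$. Summing over $m$, the regular arcs leaving $Q$ have total weight at most $\frac14$.

The weight of a path is the product of the weights of its arcs. Define $\delta>0$ by $(4R)^\delta=\frac32$, and call a path with $l\ge1$ arcs *admissible* iff at most $\delta l$ of them are irregular. If the weight of each irregular arc were divided by $4R$, then the total weight leaving any vertex would be at most $\frac12$. Hence, the admissible paths with $l$ arcs from a given vertex have total original weight at most $(4R)^{\delta l}2^{-l}=(3/4)^l$. Summing over $l$, all admissible paths from a given vertex have total weight at most $3$.

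*Step 3: Covering $K$.* Fix a positive integer $a_*\ge b/\delta$, and let $\nu$ be the number of vertices of level less than $a_*$. Consider any $J\in\mathbb{N}$ and $z_0\in K$. By surjectivity, there are points $z_i\in K$ with $F(z_i)=z_{i-1}$ for each $i\ge1$. Let $l$ be the least index for which $m(z_1)+\dots+m(z_l)\ge J$; this sum is less than $J+m_*$.

For each $a\in\{0,\dots,a_*-1\}$, set $j_l:=a$ and $j_{i-1}:=j_i+m(z_i)$, and let $Q_i$ be the level-$j_i$ cube containing $z_i$. Then $Q_l\to\dots\to Q_0$ is a path of weight at least $2^{-(J+m_*)d}$. The arc leaving $Q_i$ is regular whenever $j_i$ is good for $z_i$. For fixed $i$, the levels $j_i$ are distinct as $a$ varies, so this condition fails for at most $b$ values of $a$. Averaged over $a$, the number of irregular arcs is therefore at most $lb/a_*\le\delta l$. Thus, some choice of $a$ gives an admissible path.

It follows that $K$ is covered by the terminal cubes of admissible paths that start at a level less than $a_*$, end at a level of at least $J$, and have weight at least $2^{-(J+m_*)d}$. By Step 2, there are at most $3\nu\,2^{(J+m_*)d}$ such paths. Each terminal cube lies in one cube of $\mathcal D_J$. Since $\nu$ and $m_*$ are independent of $J$, $\overline{\dim}_{\rm B}K\le d$. □

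**Theorem 4.2** *Suppose that $f$ is scale-uniform, and that for some $T>0$ and $0<d\le n$,*
$$\sup_{c\in K}\ \inf_{H\in\Pi x_T(c)}\omega_d(H)<1. \tag{9}$$
*Then $\overline{\dim}_{\rm B}K\le d$. In particular, if $f$ is a finite composition of functions whose components are convex or piecewise differentiable, then this conclusion holds whenever there are nonsingular matrices $M(c)$ for which the solutions of (2) satisfy*
$$\sup_{c\in K}\omega_d\big(A(T;c,M(c))\,M(c)^{-1}\big)<1. \tag{10}$$

*Proof* The first claim follows from Proposition 4.2 and Theorem 4.1. In the second, $f$ is lexicographically smooth, and is scale-uniform by Proposition 4.1. The matrix in (10) equals $J_{\rm L}x_T(c;M(c))$, which belongs to $\Pi x_T(c)$. □

The following corollary requires no integration. For smooth $f$, it reduces to the box dimension form of a criterion of Smith [18].

**Corollary 4.1** *Suppose that $f$ is scale-uniform, let $d=k+s$ be as in Section 2.3, and let $\gamma>0$. If, for each $c\in K$, at least one $H\in\partial f(c)$ satisfies*
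$$\alpha_1(H)+\dots+\alpha_k(H)+s\,\alpha_{k+1}(H)\le-\gamma,$$
*then $\overline{\dim}_{\rm B}K\le d$.*

*Proof* The qualifying pairs $(c,H)$ form a compact set, which admits a Borel selection $c\mapsto H(c)$. The solution of $\dot A=H(x(t,c))A$ with $A(0)=I$ satisfies $A(1)\in\Pi x_1(c)$. Since $\omega_d=\omega_k^{1-s}\omega_{k+1}^s$, with $\omega_0:=1$, (4) yields $\omega_d(A(1))\le e^{-\gamma}$. Thus (9) holds. □

## 5 Conclusions

Theorem 3.2 shows that, for a lexicographically smooth autonomous ODE, the sensitivity equation (2) bounds the entropy and information dimension of every compactly supported ergodic measure, regardless of the directions chosen. For scale-uniform right-hand sides, Theorem 4.2 bounds the box dimension of a compact invariant set using one plenary Jacobian element per point. In both cases, the branches of the right-hand side that the chosen sensitivities ignore have no effect on the validity of the bound.

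These results provide only upper bounds, and no claim is made that the growth rates in (2) converge for every direction matrix. For merely Lipschitz continuous ODEs, it is left open whether entropy is bounded by the growth rate of the *largest* value of $\Omega$ on the plenary Jacobian of the flow.

## Appendix

The first example shows that the last two bounds in Corollary 3.1 fail for Lipschitz continuous right-hand sides.

*Example A.1* Fix $m\in\mathbb{N}$, and let $S:=\{-\frac12,\frac12\}^m$, $Q:=[-1,1]^m$, and
$$E:=\Big\{\sum_{i\ge0}4^{-i}a_i:a_i\in S\Big\}.$$
With $\chi(u):=\max(0,\min(1,2-4\|u\|_\infty))$, define
$$\gamma(u):=\sum_{a\in S}\chi(u-a)\,a,\qquad\rho(u):=\sum_{k\ge0}\ \sum_{a_0,\dots,a_{k-1}\in S}4^{-k}\gamma\Big(4^k\Big(u-\sum_{i<k}4^{-i}a_i\Big)\Big).$$
The function $\gamma$ vanishes outside $Q$, and equals $a$ on each of the disjoint subcubes $a+\frac14Q$. Almost everywhere, $J\gamma$ has rank at most $1$ and norm at most $2\sqrt m$.

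Each term of $\rho$ is likewise supported on a cube, and is constant on its subcubes in the next generation. Hence, almost everywhere, at most one term has a nonzero derivative. The series converges uniformly, and is locally finite outside the null set $E$. It follows that $\rho$ is Lipschitz continuous, and that $J\rho$ obeys the same rank and norm bounds as $J\gamma$. By construction, $\rho(u)=u$ on $E$.

For $q=(u,v,w)\in\mathbb{R}^{3m}$, define the vector fields
$$f_1:=(0,-v\log4,0),\qquad f_2:=(0,\gamma(u),4\rho(u)-4\gamma(u)),$$
$$f_3:=(-\gamma(v)-\tfrac14\rho(w),0,0),\qquad f_4:=\tfrac\pi2(w,0,-u).$$
Suppose that $u=a+\frac14u'$, with $a\in S$ and $u'\in E$, and that $v\in E$. Following these four fields in turn for unit time gives
$$(u,v,0)\mapsto(u,\tfrac14v,0)\mapsto(u,a+\tfrac14v,u')\mapsto(0,a+\tfrac14v,u')\mapsto(u',a+\tfrac14v,0).$$
On $E\times E\times\{0\}$, this composition is the two-sided full shift on $2^m$ symbols.

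To obtain an autonomous ODE, choose smooth, nonnegative, $1$-periodic functions $\eta_i$ that are supported modulo $1$ in $]\frac{i-1}4,\frac i4[$ and have unit integral over a period. Let $p\in\mathbb{R}^2\setminus\{0\}$ have polar angle $2\pi\theta$, and let $f$ be the right-hand side of
$$\dot q=\sum_{i=1}^4\eta_i(\theta)f_i(q),\qquad\dot p=2\pi(-p_2,p_1).$$
The trajectories through $E\times E\times\{0\}\times\{(1,0)\}$ form a compact invariant set $K\subset\mathbb{R}^{3m+2}$, and $h_{\rm top}(x_1|_K)\ge m\log2$.

All coordinates on $K$ lie in $[-1,1]$, so $\|f_i(q)\|=O(\sqrt m)$ near $K$. The contributions to $Jf$ from $Jf_1$, $Jf_4$, and the $p$-equation have negative semidefinite symmetric parts. The remaining contributions come from $\nabla\theta$ and from at most one of $Jf_2$ and $Jf_3$. Their sum has rank at most $3$ and norm $O(\sqrt m)$. Since $\alpha^+(H)$ is the maximum of $\operatorname{tr}(PH)$ over orthogonal projections $P$,
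$$\operatorname{ess\,sup}_{\sim K}\alpha^+(Jf)\le C\sqrt m,$$
with $C$ independent of $m$. For large $m$, this is less than $m\log2$. The third inequality in Corollary 3.1 remains valid for this $f$, so the bound involving $Jx_T$ also fails, for every $T>0$.

The second example shows that scale-uniformity cannot be replaced in Theorem 4.2 by lexicographic smoothness and semismoothness.

*Example A.2* Fix $0<\vartheta<\frac12$ and $\Lambda>1$. Choose a smooth function $\psi$ with $0\le\psi'\le1$, such that $\psi(s)=0$ for $s\le-1$ and $\psi(s)=s$ for $s\ge1$. For $j\ge1$, define
$$r_j(\tau):=\vartheta^j\exp\big(2\tau-(2+\Lambda)\psi(\tau+\sqrt j)\big).$$
Then $r_{j+1}\le\vartheta r_j$, $r_j\le\vartheta^je^{2\tau}$, and $|r_j'|+|r_j''|\le Cr_j$, where $C$ denotes a generic constant depending on $\vartheta$ and $\Lambda$. Moreover, $r_j'+\Lambda r_j=0$ whenever $\tau+\sqrt j\ge1$.

For any finite or infinite word $a$ in the symbols $\pm1$, let $Y_a:=\sum_ja_jr_j$. Choose a smooth function $\chi$, supported in $]-2,2[$, that equals $\pm1$ on a neighborhood of $\pm1+[-2\vartheta,2\vartheta]$. Define
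$$g(\tau,y):=\sum_{j\ge1}(r_j'+\Lambda r_j)\sum_{w\in\{\pm1\}^{j-1}}\chi\Big(\frac{y-Y_w}{r_j}\Big).$$
This sum is locally finite in $\tau$, and vanishes if $\tau\ge0$ or $|y|\ge e^{2\tau}$.

The term indexed by $w$ is supported in $Y_w+[-2r_j,2r_j]$. This interval contains the two disjoint intervals corresponding to the one-symbol extensions of $w$, and the term is locally constant in $y$ on both. At any point, therefore, at most one term per generation is nonzero, and at most one term overall has $\chi'\neq0$. It follows that
$$|g|+|\partial_\tau g|\le Ce^{2\tau},\qquad|\partial_yg|\le C,$$
and that, for each infinite word $a$,
$$g(\tau,Y_a)=Y_a'+\Lambda Y_a,\qquad\partial_yg(\tau,Y_a)=0.$$

Now consider the planar ODE
$$\dot u=u(1-u),\qquad\dot y=-\Lambda y+g\Big(\log\frac u{1-u},\,y\Big),$$
whose last term is defined to be zero unless $0<u<\frac12$. This term is $O(u^2)$ and vanishes unless $|y|\le4u^2$. Its $u$-derivative is $O(u)$, and its $y$-derivative is bounded. Hence the right-hand side $f$ is locally Lipschitz continuous, smooth away from the origin, and both differentiable and semismooth at the origin. In particular, it is lexicographically smooth.

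Since $\tau=\log(u/(1-u))$ satisfies $\dot\tau=1$, the curves $y=Y_a(\tau)$ are trajectories. Together with the equilibria $(0,0)$ and $(1,0)$, they form a compact invariant set $K$. On $K$, the matrix $Jf$ is bounded and lower triangular, with diagonal entries $1-2u$ and $-\Lambda$. Thus, the solution of (2) with $M=I$ satisfies $\|A(t)\|\le Ce^t$ and $0<\det A(t)\le e^{(1-\Lambda)t}$. For $0<s\le1$,
$$\omega_{1+s}(A(t))=\|A(t)\|^{1-s}(\det A(t))^s\le Ce^{(1-s\Lambda)t}.$$
Consequently, whenever $1+1/\Lambda<d\le2$, both (9) and (10) hold for sufficiently large $T$.

On the other hand, for $\tau\ge0$,
$$Y_a(\tau)=e^{-\Lambda\tau}\sum_ja_j\vartheta^je^{-(2+\Lambda)\sqrt j}.$$
The sums on the right form a Cantor set whose $j$th-generation intervals and gaps have lengths $\vartheta^{j+o(j)}$. By the mass distribution principle, this set has Hausdorff dimension $\log2/\log(1/\vartheta)$. Since $K$ contains a diffeomorphic image of its product with an interval, the Hausdorff dimension of $K$ is at least $1+\log2/\log(1/\vartheta)$. This lower bound tends to $2$ as $\vartheta\uparrow\frac12$, whereas $1+1/\Lambda$ tends to $1$ as $\Lambda\to\infty$.

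## References

1. Ruelle, D.: An inequality for the entropy of differentiable maps. Bol. Soc. Brasil. Mat. **9**, 83–87 (1978)
2. Ledrappier, F.: Some relations between dimension and Lyapounov exponents. Commun. Math. Phys. **81**, 229–238 (1981)
3. Douady, A., Oesterlé, J.: Dimension de Hausdorff des attracteurs. C. R. Acad. Sci. Paris Sér. A **290**, 1135–1138 (1980)
4. Hunt, B.R.: Maximum local Lyapunov dimension bounds the box dimension of chaotic attractors. Nonlinearity **9**, 845–852 (1996)
5. Gelfert, K.: Maximum local Lyapunov dimension bounds the box dimension. Direct proof for invariant sets on Riemannian manifolds. Z. Anal. Anwend. **22**, 553–568 (2003)
6. Nesterov, Y.: Lexicographic differentiation of nonsmooth functions. Math. Program. B **104**, 669–700 (2005)
7. Khan, K.A., Barton, P.I.: Generalized derivatives for solutions of parametric ordinary differential equations with non-differentiable right-hand sides. J. Optim. Theory Appl. **163**, 355–386 (2014)
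8. Clarke, F.H.: Optimization and Nonsmooth Analysis. SIAM, Philadelphia (1990)
9. Katok, A., Strelcyn, J.M., with Ledrappier, F., Przytycki, F.: Invariant Manifolds, Entropy and Billiards; Smooth Maps with Singularities. Springer, Berlin (1986)
10. Brué, E., Colombo, M., Johansson, C.J.P.: Lyapunov exponents, entropy and mixing for DiPerna–Lions flows. arXiv:2510.02921 (2025)
11. Reitmann, V., Schnabel, U.: Hausdorff dimension estimates for invariant sets of piecewise smooth maps. Z. Angew. Math. Mech. **80**, 623–632 (2000)
12. Pang, J.S., Stewart, D.E.: Solution dependence on initial conditions in differential variational inequalities. Math. Program. B **116**, 429–460 (2009)
13. Nekvinda, A., Zajíček, L.: Gâteaux differentiability of Lipschitz functions via directional derivatives. Real Anal. Exchange **28**, 287–320 (2002/2003)
14. Alberti, G., Marchese, A.: On the differentiability of Lipschitz functions with respect to measures in the Euclidean space. Geom. Funct. Anal. **26**, 1–66 (2016)
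15. Cheeger, J.: Quantitative differentiation: a general formulation. Commun. Pure Appl. Math. **65**, 1641–1670 (2012)
16. Kaufman, R.: A singular map of a cube onto a square. J. Differential Geom. **14**, 593–594 (1979)
17. Scholtes, S.: Introduction to Piecewise Differentiable Equations. Springer, New York (2012)
18. Smith, R.A.: Some applications of Hausdorff dimension inequalities for ordinary differential equations. Proc. Roy. Soc. Edinburgh Sect. A **104**, 235–259 (1986)
19. Walters, P.: An Introduction to Ergodic Theory. Springer, New York (1982)
20. Kechris, A.S.: Classical Descriptive Set Theory. Springer, New York (1995)
21. Ruelle, D.: Ergodic theory of differentiable dynamical systems. Publ. Math. IHÉS **50**, 27–58 (1979)
22. Dacorogna, B.: Direct Methods in the Calculus of Variations, second edn. Springer, New York (2008)
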